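# Inverse Complexity: The Recovery of Generic Hidden Markov Processes from Entropy Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that finitely many block entropies identify a generic hidden Markov process. For an open, full-measure set of edge-emitting hidden Markov models with $d\ge2$ states and $k\ge2$ symbols, any model that has no more degrees of freedom and has the same first $N$ block entropies generates the same process, up to renaming the symbols and reversing time. The number $N$ depends only on $d$ and $k$, but is not explicit. The conclusion persists when the two entropy-convergence curves differ by a bounded number of unknown spectral modes, with $N$ and the generic set then depending on that bound. We also show that $(k-1)d^2$ entropy-rate estimates generically fix the process within its model class up to finitely many choices, and that fewer do not.

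---

A measure of complexity reduces a system's behavior to a number. Such numbers make it possible to compare the organization of systems as different as a chaotic map, a spin chain, and a disordered crystal. They also invite a question. What is lost in the reduction? If two systems produce and retain information in the same amounts on every time scale, must they be the same system?

Many of these measures derive from one curve, the Shannon entropy $H(L)$ of $L$ consecutive observations [1, 2]:

- Its asymptotic slope is the *entropy rate* $h_\mu$.
- The intercept of its asymptote is the *excess entropy* $\mathbf E$.
- The area between the curve and its asymptote is the *transient information* $\mathbf T$.

Calculating these from a model is the *direct problem*, which goes back to Blackwell [3]. Crutchfield, Ellison, and Riechers solved it for processes with a finite mixed-state presentation, expressing the increments of $H(L)$ as a sum over that presentation's eigenvalues [4]. Later work developed the nondiagonalizable case [5] and treated the entropy rate when there are infinitely many mixed states [6]. Reference [4] closes with a broader thesis: that a system's organization and its information processing are one thing. Testing that thesis means solving the *inverse problem* of recovering the process from the curve.

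The prospects look poor. At length $L$, an exponentially long list of word probabilities is replaced by one number that ignores which word had which probability. Distributions with quite different dependencies can agree on every Shannon measure [7]. And the identifiability theory of hidden Markov models, from its beginnings [8, 9] to its generic and $\epsilon$-machine forms [10–12], starts from labeled observation statistics such as word probabilities. We know of no earlier theorem that recovers a general hidden Markov process from its block entropies.

Here we prove that for a generic model, compared with all models no larger than itself, only the names of the symbols and the direction of time are lost.

The setting is a *hidden Markov model* (HMM) $\mathcal M$ with $d$ states over an alphabet $\mathcal A$ of $k$ symbols. It consists of nonnegative $d\times d$ matrices $\{T^{(x)}:x\in\mathcal A\}$ whose sum is row-stochastic, together with a stationary distribution $\langle\pi|$ of that sum. A word $w=x_1\ldots x_L$ has probability
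$$\Pr(w)=\langle\pi|T^{(w)}|\mathbf 1\rangle,\qquad T^{(w)}=T^{(x_1)}\cdots T^{(x_L)}.$$
Using natural logarithms, the block entropy and the length-$L$ entropy-rate estimate are
$$H(L)=-\sum_{|w|=L}\Pr(w)\log\Pr(w),\qquad h_\mu(L)=H(L)-H(L-1).$$

Let $\Theta_{d,k}$ be the set of models whose matrix entries are all positive. It is an open convex subset of an affine space, and it has full Lebesgue measure among all choices of transition matrices. The processes these models generate form a family of dimension
$$n(d,k)=(k-1)d^2,$$
which we call the number of *degrees of freedom*.

Two processes are *equivalent* if there is a bijection $f$ between their alphabets such that either $\Pr'(f(w))=\Pr(w)$ for every $w$, or $\Pr'(f(w))=\Pr(w^{\rm rev})$ for every $w$. Here $w^{\rm rev}$ is $w$ read backward. Equivalent processes have the same block entropies, so equivalence is the most one can hope to conclude.

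**Theorem 1.** *Fix $d,k\ge2$ and $m\ge0$. There are an integer $N$ and an open set $\mathcal G\subset\Theta_{d,k}$ of full measure with the following property. Let $\mathcal M\in\mathcal G$, and let $\mathcal M'$ be any HMM with $d'$ states and $k'$ symbols, where $n(d',k')\le n(d,k)$. Suppose that*
$$h_\mu(L)-h'_\mu(L)=\langle\alpha|W^{L-1}|\beta\rangle \tag{1}$$
*for $1\le L\le N$, with some real $m\times m$ matrix $W$ and real vectors $\alpha,\beta$. (For $m=0$ the right side is zero.) Then $d'=d$, $k'=k$, and the two processes are equivalent.*

The rival $\mathcal M'$ need not be generic, positive, or even ergodic. The case $m=0$ has two immediate consequences.

**Corollary.** *Call a model generic if it lies in the set $\mathcal G$ for $m=0$ and some $d,k\ge2$.*

1. *Among all finite HMMs that reproduce the first $N$ block entropies of a generic model, those with the fewest degrees of freedom generate its process, up to equivalence.*
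2. *Two generic models, of any sizes, have the same block-entropy curve if and only if their processes are equivalent.*

For the first, the model itself fits the data, so a minimal fit has no more degrees of freedom than it does. For the second, apply the theorem with the larger model as $\mathcal M$.

The right side of Eq. (1) is exactly the kind of finite spectral sum found in Ref. [4]. So the case $m>0$ says that identification survives the corruption of any $m$ modes. A nilpotent $W$ discards the first $m$ values of the curve, and an eigenvalue $1$ hides the entropy rate.

The proof gives no value for $N$. If a finite ambiguity is acceptable, though, the number of measurements needed can be found exactly.

**Theorem 2.** *Fix $d,k\ge2$ and $\ell\ge2d-1$, and let $n=n(d,k)$. For almost every $\mathcal M\in\Theta_{d,k}$, only finitely many processes generated by $d$-state HMMs over $\mathcal A$ share its values $h_\mu(\ell+1),\ldots,h_\mu(\ell+n)$. For any set of fewer than $n$ lengths, almost every $\mathcal M$ shares its values of $h_\mu$ at those lengths with uncountably many such processes.*

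Why should a sum of logarithms remember its terms? In suitable coordinates each word probability is an irreducible polynomial, shared with at most one other word. Each term of $H(L)$ is therefore singular on a hypersurface of its own, and the coefficient of that singularity gives the word's probability. A rival that matches the curve over an open set of models must reproduce these singularities. The difficulty is that the rival may depend transcendentally on the true model, and so could absorb some of them. Ax's theorem on functional transcendence [13] shows that it can absorb only finitely many. The two processes then have the same unlabeled probabilities for all long words, and a separate argument restores the labels.

Two precedents from geometry shaped this plan. Wolpert showed that a generic compact Riemann surface is determined by its length spectrum, after reducing to finitely many lengths [14]. Boutin and Kemper recovered generic point configurations from unlabeled distances by classifying the permutations that preserve their algebraic relations [15]. The Supplementary Materials give the complete proofs.

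Several comments mark the limits of these results.

- Hidden memory is needed. For $d=1$ the whole curve is fixed by one number, which cannot identify a distribution on three or more symbols.
- Some exceptional models must be excluded. The symmetric binary Markov chains that flip with probabilities $q$ and $1-q$ share a curve, but are inequivalent for $q\ne1/2$.
- For $m\ge1$ some restriction on the rival is needed. Pairing each symbol with an independent fair coin adds the single mode $\log2$ to $h_\mu(L)$. For $m=0$, we do not know whether a larger, nongeneric HMM can imitate a generic one.
- Lower-dimensional families, such as unifilar models, are allowed as rivals but are not covered in the role of $\mathcal M$.
- The theorems concern exact entropies. They give no bound on sensitivity to estimation error.

Within these limits, the thesis of Ref. [4] holds in a strong form. For generic models, every property unchanged by renaming and reversal is a function of the block-entropy curve. This includes properties that seem to require much finer data, such as the Rényi entropy rates, the bound and ephemeral informations [16], and the unordered pair of forward and reverse $\epsilon$-machines up to symbol names.

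## Supplementary Materials

Section A establishes the algebra of word probabilities, and Sec. B finds its symmetries. Section C passes from entropies to individual words along an analytic family of models. Section D reduces Theorem 1 to such families, and Sec. E proves Theorem 2.

### A. Word Probabilities: One Irreducible Polynomial for Each Word

Fix $d,k\ge2$, write $n=n(d,k)$, and let $|0\rangle$ be the first standard basis vector. Let $\mathcal Y$ be the affine space of $k$-tuples of $d\times d$ matrices
$$T^{(x)}=\begin{bmatrix}p_x&u_x\\ v_x&D_x\end{bmatrix},\qquad \sum_xp_x=1,\quad\sum_xu_x=0,\quad\sum_xv_x=0,$$
where $p_x$ is a scalar, $u_x$ a row, and $v_x$ a column. No positivity is imposed. Its dimension is $n+(d-1)^2$, and any single matrix $T^{(a)}$ is unconstrained.

Define the *word polynomials* $P_w=\langle0|T^{(w)}|0\rangle$ on $\mathcal Y$. The constraints say that $\sum_xT^{(x)}$ fixes both $\langle0|$ and $|0\rangle$. So
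$$P_\varnothing=1,\qquad\sum_xP_{wx}=P_w=\sum_xP_{xw}. \tag{2}$$
Let $R$ and $R_{\mathbb R}$ be the algebras that the $P_w$ generate over $\mathbb Q$ and over $\mathbb R$, and let $K$ be the fraction field of $R$. Transposing all the matrices gives an automorphism $\rho$ of $R$ with $\rho(P_w)=P_{w^{\rm rev}}$. We write $p^w=p_{x_1}\cdots p_{x_L}$.

Every HMM gives a point of $\mathcal Y$ at which $P_w=\Pr(w)$. To see this, let $S$ have first column $|\mathbf 1\rangle$ and remaining columns a basis of the kernel of $\langle\pi|$, and take the matrices $S^{-1}T^{(x)}S$.

When $\pi$ is uniform, this change of basis identifies $\mathcal Y$ with the real tuples whose sum has all row and column sums equal to $1$. A nonempty open subset of these tuples is positive. Hence no nonzero element of $R_{\mathbb R}$ vanishes identically on $\Theta_{d,k}$.

**Lemma 1.** *Fix a symbol $a$.*

1. *$K$ is generated by the $P_{a^ixa^j}$ with $x\in\mathcal A$ and $0\le i,j<d$. Hence it is generated by the $P_w$ of any one length $L\ge2d-1$.*
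2. *The coefficients of the characteristic polynomial $\chi$ of $T^{(a)}$ are rational functions of the $P_{a^i}$.*
3. *$R$ has transcendence degree $n$ over $\mathbb Q$, and $R_{\mathbb R}$ has transcendence degree $n$ over $\mathbb R$.*

*Proof.* This is the classical realization argument; compare Refs. [9, 10]. Let $U$ have rows $\langle0|T^{(a^i)}$ and let $V$ have columns $T^{(a^j)}|0\rangle$, for $0\le i,j<d$. Both are generically invertible. The matrices $G=UV$ and $G_x=UT^{(x)}V$ have entries $P_{a^{i+j}}$ and $P_{a^ixa^j}$, and
$$G^{-1}G_x=V^{-1}T^{(x)}V.$$
Moreover, $V|0\rangle=|0\rangle$ and $\langle0|V=\langle0|G$. Parts 1 and 2 follow, using Eq. (2) to pass to longer words.

The same identities show that the function field of $\mathcal Y$ is generated over $K$ by the entries of the lower-right $(d-1)\times(d-1)$ block $V_0$ of $V$. Conjugating every $T^{(x)}$ by $\mathrm{diag}(1,g)$, with $g$ invertible, fixes each $P_w$ and replaces the invertible matrix $V_0$ by $gV_0$. So the entries of $V_0$ are algebraically independent over $K$, and $K$ has transcendence degree $\dim\mathcal Y-(d-1)^2=n$. The argument over $\mathbb R$ is the same. ∎

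Part 3 also holds for $d=1$, where $P_w=p^w$.

**Lemma 2.** *For nonempty $w$, the polynomial $P_w$ is irreducible in $\mathbb R[\mathcal Y]$. If $P_y$ is proportional to $P_w$, then $P_y=P_w$ and $y\in\{w,w^{\rm rev}\}$.*

*Proof.* Drop the constraint $\sum_xp_x=1$. Then $P_w$ becomes a homogeneous polynomial $\widehat P_w$ of degree $L=|w|$.

Give the variables $p$ and $u$ weight one, and $v$ and $D$ weight zero. In the matrix product, each step that starts from the first index contributes weight one. So the lowest-weight part of $\widehat P_w$ has weight exactly one. It is $p_{x_1}$ if $L=1$, and otherwise it is
$$u_{x_1}D_{x_2}\cdots D_{x_{L-1}}v_{x_L}\ne0.$$

Suppose $\widehat P_w=F_1F_2$. Lowest weights add, so one factor, say $F_2$, does not vanish identically at $p=u=0$. But $\widehat P_w|_{u=0}=p^w$, so $F_2|_{u=0}$ is a scalar times a monomial in $p$. It must therefore be a nonzero constant. As a factor of a homogeneous polynomial, $F_2$ is homogeneous, and so it is constant. Thus $\widehat P_w$ is irreducible. It is not proportional to $\sum_xp_x$, so it stays irreducible when that linear form is set to $1$.

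Now suppose $P_y=cP_w$. Setting $u=0$ gives $p^y=cp^w$ on the hyperplane $\sum_xp_x=1$. By unique factorization, $c=1$ and the two words have the same symbol counts. In particular $\widehat P_y=\widehat P_w$.

Take real symmetric $2\times2$ matrices $S^{(x)}$ with nonzero off-diagonal entries. Rescale them by nonzero constants so that these entries sum to zero, and pad them with zeros to size $d$. The identity $\widehat P_y=\widehat P_w$ applies, and the scale factors cancel because the symbol counts agree. So
$$\langle0|S^{(y)}|0\rangle=\langle0|S^{(w)}|0\rangle.$$
By continuity this holds for all real symmetric $S^{(x)}$.

Conjugating by rotations shows that $S^{(y)}$ and $S^{(w)}$ have the same symmetric part. They also have the same determinant. For $2\times2$ matrices, these data fix the antisymmetric part up to sign. Hence $S^{(y)}$ equals $S^{(w)}$ or its transpose $S^{(w^{\rm rev})}$.

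Finally, label the symbols $1,\ldots,k$ and choose $S^{(x)}=\left[\begin{smallmatrix}x&1\\1&0\end{smallmatrix}\right]$. The ratio of the entries in the first column of $S^{(w)}$ is the continued fraction $[x_1;x_2,\ldots,x_L]$. Together with $L$, this determines $w$. ∎

Call the set of words sharing the polynomial $P_w$ its *class* $[w]$. A class has at most two words, and they have the same symbol counts. Its total probability is
$$Q_w=\#[w]\cdot P_w.$$
Different classes have nonproportional $Q_w$.

### B. Symmetries: Only Renaming and Reversal

Primes denote the same objects for $d'\ge2$ states and $k'\ge2$ symbols.

**Proposition 1.** *Let $\varphi:R'\to R$ be a ring isomorphism that maps $\{Q'_w:|w|=L\}$ onto $\{Q_w:|w|=L\}$ for every large $L$. Then $d'=d$ and $k'=k$. After renaming the symbols, $\varphi$ is the identity or $\rho$.*

*Proof.* We identify the constant words, then the symbol counts, and then the position of a single defect in a constant word.

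**Step 1: Constant words.** For a probability vector $p$, evaluate $R$ at the point $u=v=D=0$, where $P_w=p^w$. Let $\Pr_p(w)$ be the resulting value of $\varphi(P'_w)$. These values obey Eq. (2) and are nonnegative for long words, hence for all words. So they define a stationary process over $\mathcal A'$.

Let $p$ be concentrated on a symbol $a$. For each large $L$, exactly one class of length $L$ has positive $\Pr_p$-probability, namely the one sent to $[a^L]$. The blocks $X_0\ldots X_{L-1}$ and $X_1\ldots X_L$ then have the same symbol counts, so $X_0=X_L$ almost surely. Applying this at both $L$ and $L+1$ shows that the process is constant in time. Since only one class occurs, it repeats one definite symbol $f(a)$. Thus
$$\varphi(P'_{f(a)^L})=P_{a^L}\qquad\text{for all large }L.$$

The map $f$ is injective, so $k\le k'$, and by symmetry $k=k'$. Equality of transcendence degrees then gives $d=d'$. Rename the symbols so that $f$ is the identity. Now $\varphi$ is an automorphism of $R$, and so of $K$.

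The sequence $P_{a^L}$ obeys the linear recurrence given by $\chi$, whose constant term $\pm\det T^{(a)}$ is nonzero. The difference $\varphi(P_{a^L})-P_{a^L}$ obeys the recurrence given by $\chi\cdot\varphi(\chi)$, and it eventually vanishes. Running that recurrence backward gives
$$\varphi(P_{a^L})=P_{a^L}\qquad\text{for all }a\text{ and all }L\ge0. \tag{3}$$
By Lemma 1, $\varphi$ fixes $\chi$.

**Step 2: Symbol counts.** By Eq. (3), the single-symbol distribution of $\Pr_p$ is $p$. At large lengths, its class probabilities are a permutation of those of the independent process with marginal $p$. Classes have at most two words, so the block entropies of the two processes differ by at most $\log2$.

The entropy rate of $\Pr_p$ therefore equals its single-symbol entropy, which forces independence: $\Pr_p(w)=p^w$. So if $\varphi(Q_w)=Q_y$, then $\#[w]\,p^w=\#[y]\,p^y$ for all $p$, and both the class sizes and the symbol counts agree. Consequently, for every long $w$,
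$$\varphi(P_w)=P_y\quad\text{for some rearrangement }y\text{ of }w. \tag{4}$$
Both $\varphi$ and $\rho\varphi$ thus permute a finite generating set of $K$. So both have finite order.

**Step 3: One defect.** Fix symbols $a\ne b$, and write
$$P(i,j)=P_{a^iba^j},\qquad \widetilde P(i,j)=\varphi(P(i,j)).$$
We claim that either $\widetilde P(i,j)=P(i,j)$ for all $i,j\ge0$, or $\widetilde P(i,j)=P(j,i)$ for all $i,j\ge0$.

Choose a real point of $\mathcal Y$ whose free coordinates are algebraically independent over $\mathbb Q$, and at which $T^{(a)}$ has eigenvalues $\lambda_1>\cdots>\lambda_d>0$. Evaluation there embeds $K$ in $\mathbb R$, so we may treat its elements as real numbers. Both arrays obey the recurrence $\chi$ in each index. Hence
$$P(i,j)=\sum_{r,s}M_{rs}\lambda_r^i\lambda_s^j,\qquad\widetilde P(i,j)=\sum_{r,s}\widetilde M_{rs}\lambda_r^i\lambda_s^j.$$
We use these formulae to extend both arrays to all integers $i,j$.

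The off-diagonal amplitudes do not vanish. Indeed, $J=\prod_{r\ne s}M_{rs}$ is a polynomial in the $P(i,j)$ with $0\le i,j<d$, and its coefficients are symmetric rational functions of the eigenvalues. So $J\in K$ and $\varphi(J)=\prod_{r\ne s}\widetilde M_{rs}$. To see that $J\ne0$ in $K$, evaluate it where
$$T^{(x)}=\frac{|0\rangle\langle0|-T^{(a)}}{k-1}\qquad\text{for all }x\ne a.$$
If $\Pi_r$ are the projection operators of $T^{(a)}$, then at that point $M_{rs}=\langle0|\Pi_r|0\rangle\langle0|\Pi_s|0\rangle/(k-1)$ for $r\ne s$. This is nonzero for generic $T^{(a)}$.

We use repeatedly the fact that a nontrivial real linear combination of exponentials with distinct positive bases has finitely many zeros. Put
$$\widetilde g(i)=\lim_{j\to\infty}\frac{\widetilde P(i,j)}{\lambda_1^{i+j}}=\sum_r\widetilde M_{r1}(\lambda_r/\lambda_1)^i.$$
Since $\widetilde M_{21}\ne0$, this sequence takes each value finitely often. In particular, $\widetilde g(i)\ne M_{11}$ for large $i$.

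Fix such an $i$. For large $j$, Eq. (4) gives $\widetilde P(i,j)=P(i',j')$ with $i',j'\ge0$ and $i'+j'=i+j$. Now $P(i',j')/\lambda_1^{i'+j'}\to M_{11}$ when both indices grow. So $\min(i',j')$ stays bounded as $j\to\infty$, and one of the two indices takes a single value $t(i)$ for infinitely many $j$.

Restrict to an infinite set of $i$ for which this is always the first index, or always the second. Set $P^*(i,j)=P(i,j)$ in the first case and $P^*(i,j)=P(j,i)$ in the second, with amplitudes $M^*_{rs}$. For these $i$,
$$\widetilde P(i,j)=P^*\bigl(t(i),\,i+j-t(i)\bigr)$$
holds for infinitely many $j$, and hence for all $j$. Letting $j\to\infty$ gives
$$\widetilde g(i)=\sum_rM^*_{r1}(\lambda_r/\lambda_1)^{t(i)}.$$
Since $\widetilde g$ takes each value finitely often, $t(i)\to\infty$. It follows that $\widetilde M_{11}=M^*_{11}$, and then that
$$\widetilde M_{21}(\lambda_2/\lambda_1)^i\sim M^*_{21}(\lambda_2/\lambda_1)^{t(i)}.$$
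So $t(i)-i$ is bounded and takes some value $\delta$ infinitely often. Therefore
$$\widetilde P(i,j)=P^*(i+\delta,\,j-\delta)\qquad\text{for all }i,j.$$

One of $\varphi$ and $\rho\varphi$ thus sends $P(i,j)$ to $P(i+\delta,j-\delta)$ whenever $i,j\ge|\delta|$. If $e\ge1$ is its order, then $P(i,j)=P(i+e\delta,j-e\delta)$ for all large $i,j$. Comparing amplitudes gives $M_{21}=M_{21}(\lambda_2/\lambda_1)^{e\delta}$. Hence $\delta=0$, which proves the claim.

**Step 4: A common direction of time.** Keep $a$ fixed. Let $\mathcal B$ be the set of symbols $b\ne a$ for which the first alternative in Step 3 fails. By Eq. (3), $\varphi$ fixes $\sum_{b\ne a}P_{ab}=P_a-P_{aa}$. So
$$0=\sum_{b\in\mathcal B}(P_{ba}-P_{ab})=\Bigl(\sum_{b\in\mathcal B}u_b\Bigr)v_a-u_a\Bigl(\sum_{b\in\mathcal B}v_b\Bigr).$$
If $\mathcal B$ is nonempty and omits some symbol other than $a$, the four vectors on the right are unconstrained and the identity fails. So $\mathcal B$ is empty or is all of $\mathcal A\setminus\{a\}$. Accordingly, $\varphi$ or $\rho\varphi$ fixes every generator in Lemma 1, and is the identity. ∎

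### C. From Entropies to Words: Separating the Logarithms

Positive functions are *multiplicatively independent* if no nontrivial product of integer powers of them is constant. We use the following case of Ax's theorem [13, Theorem 3].

> Let $\gamma_1,\ldots,\gamma_s$ be positive, multiplicatively independent, real-analytic functions on a connected open subset of a Euclidean space. Then the field $\mathbb R(\gamma_1,\ldots,\gamma_s,\log\gamma_1,\ldots,\log\gamma_s)$ has transcendence degree over $\mathbb R$ at least $s$ plus the generic rank of the Jacobian of $(\gamma_1,\ldots,\gamma_s)$.

We also need an order of vanishing that singles out one class. Below, a *valuation* is an integer-valued valuation on a field, equal to zero on the nonzero real constants.

**Lemma 3.** *Let $F$ be a finitely generated field over $\mathbb R$ that contains a copy of $R_{\mathbb R}$, and let $Z\subset F\setminus\{0\}$ be finite. For all but finitely many words $w$, there is a valuation $\nu$ on $F$ such that*

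- *$\nu(z)=0$ for all $z\in Z$,*
- *$\nu(P_w)>0$, and*
- *$\nu(P_y)=0$ for all $y\notin[w]$.*

*If $F$ also contains a copy of $R'_{\mathbb R}$, with $d',k'\ge2$, then $\nu$ can be chosen so that $\nu(P'_y)\ne0$ for at most one class of words $y$.*

*Proof.* We may enlarge $F$ so that it contains the polynomial ring $\mathbb R[\mathcal Y]\supset R_{\mathbb R}$. To do so, tensor $F$ with $\mathbb R(\mathcal Y)$ over the fraction field of $R_{\mathbb R}$, and divide by a maximal ideal. Do the same for $\mathcal Y'$ if the second copy is present. The resulting field is still finitely generated.

Choose a finitely generated $\mathbb R$-algebra $B$ with fraction field $F$ that contains these polynomial rings, the elements of $Z$, and their inverses. After inverting one more element, $B$ is normal and is flat over each polynomial ring. This uses finiteness of normalization and generic freeness; see Ref. [17] for these and the other standard facts below.

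By Chevalley's theorem, there is a nonzero $g\in\mathbb R[\mathcal Y]$ such that every prime of $\mathbb R[\mathcal Y]$ not containing $g$ lies under a prime of $B$. By Lemma 2, $P_w$ divides $g$ for only finitely many $w$. For every other $w$, the prime $(P_w)$ lies under a prime of $B$, so $P_w$ is not a unit in $B$. By the principal ideal theorem, it belongs to a height-one prime $\mathfrak q$ of $B$.

Let $\nu$ be the valuation of $\mathfrak q$. It is nonnegative on $B$ and zero on $Z$. By going-down for flat extensions, $\mathfrak q$ meets each polynomial ring in a prime of height at most one. Such a prime contains at most one irreducible polynomial, up to scalars. Lemma 2 now gives the remaining assertions. ∎

**Proposition 2.** *Let $d,k\ge2$ and $n(d',k')\le n(d,k)$. Let $\mathcal M\in\Theta_{d,k}$, an HMM $\mathcal M'$ with $d'$ states and $k'$ symbols, and $(\alpha,W,\beta)$ all depend real-analytically on a point of an open cube $C$. Suppose that:*

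1. *each entry of $\pi'$ and of the $T'^{(x)}$ is either identically zero or everywhere positive;*
2. *Eq. (1) holds throughout $C$ for every $L\ge1$;*
3. *the models $\mathcal M$ that occur include a nonempty open subset of $\Theta_{d,k}$.*

*Then $d'=d$, $k'=k$, and the two processes are equivalent at every point of $C$.*

*Proof.* If $k'=1$, we may replace $\mathcal M'$ by the one-state model of the same process. So assume that either $d'=1$ or $d',k'\ge2$.

The analytic functions on $C$ form an integral domain. Let $F$ be the field generated over $\mathbb R$ by the entries of both models and of $\alpha$, $W$, and $\beta$. It has finite transcendence degree $\tau$. By hypothesis 3 and Sec. A, evaluation on $\mathcal M$ embeds $R_{\mathbb R}$ in $F$. We write $P_w$ and $P'_w$ for the word probabilities as functions on $C$. Each $P'_w$ is identically zero or everywhere positive, and we omit the zero ones from all sums.

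**Step 1: Only finitely many logarithms fail to cancel.** Choose a maximal multiplicatively independent family $\gamma_1,\gamma_2,\ldots$ among the positive functions $P_w$ and $P'_w$. Then
$$\log P_w=\text{const}+\sum_je_j(w)\log\gamma_j,$$
where the sum is finite and the $e_j(w)$ are rational. Define $e'_j(w)$ in the same way from $P'_w$, and put
$$c_j(L)=\sum_{|w|=L}e_j(w)P_w-\sum_{|w|=L}e'_j(w)P'_w\ \in F.$$
For each $L$, the vector $c(L)=(c_j(L))_j$ has finite support. Summing Eq. (1) shows that $H(L)-H'(L)\in F$. Therefore
$$\sum_jc_j(L)\log\gamma_j\in F\qquad\text{for every }L. \tag{5}$$

Suppose that $r$ of the vectors $c(L)$ are linearly independent over $F$, with supports in $\{1,\ldots,s\}$. By Eq. (5), the field $F(\log\gamma_1,\ldots,\log\gamma_s)$ has transcendence degree at most $\tau+s-r$ over $\mathbb R$. By Ax's theorem, its transcendence degree is at least $s$. So $r\le\tau$.

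The vectors $c(L)$ thus span a finite-dimensional space, and one finite set $I$ contains all their supports. Let $Z$ consist of the $\gamma_j$ with $j\in I$, together with the nonzero single-symbol probabilities $P'_x$.

Every valuation satisfies $\nu(P_w)=\sum_je_j(w)\nu(\gamma_j)$, and likewise for $P'_w$. If $\nu$ is zero on $Z$, then $\sum_jc_j(L)\nu(\gamma_j)=0$. That is,
$$\sum_{|y|=L}\nu(P_y)\,P_y=\sum_{|y|=L}\nu(P'_y)\,P'_y\qquad\text{for every }L. \tag{6}$$

**Step 2: The rival is generic.** For a long word $w$, take $\nu$ from the first part of Lemma 3. At $L=|w|$, Eq. (6) reads
$$\nu(P_w)\,Q_w=\sum_{|y|=L}\nu(P'_y)\,P'_y,\qquad\nu(P_w)>0. \tag{7}$$
If $d'=1$, every nonzero $P'_y$ is a product of elements of $Z$, and the right side vanishes. This is impossible, so $d',k'\ge2$.

By Eqs. (2) and (7), the image of $R'_{\mathbb R}$ in $F$ contains $R_{\mathbb R}$. That image therefore has transcendence degree at least $n(d,k)$. But $R'_{\mathbb R}$ itself has transcendence degree $n(d',k')\le n(d,k)$. Dividing a domain of finite transcendence degree by a nonzero prime ideal lowers that degree. So $R'_{\mathbb R}$ also embeds in $F$.

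**Step 3: The classes match.** The second part of Lemma 3 now applies. The right side of Eq. (7) is nonzero, so exactly one class $[y]$ of length $L$ contributes to it:
$$\nu(P_w)\,Q_w=\nu(P'_y)\,Q'_y.$$
Thus $P_w$ and $P'_y$ are proportional. They have the same valuation, and so $Q_w=Q'_y$.

Lemma 3 and Eq. (6) apply equally with the two models exchanged. Hence, as sets of functions on $C$,
$$\{Q_w:|w|=L\}=\{Q'_y:|y|=L\}\qquad\text{for all large }L.$$
By Eq. (2), these functions generate both $R$ and $R'$. The two rings therefore have the same image in $F$, and the resulting isomorphism $R'\to R$ satisfies the hypothesis of Proposition 1. Its conclusion gives $d'=d$, $k'=k$, and identities between word probabilities that express equivalence on all of $C$. ∎

### D. Finitely Many Lengths Suffice

A set or function is *definable* if it has a first-order description over the real numbers using arithmetic, order, and the exponential function. This structure is o-minimal [18] and admits analytic cell decomposition [19]. We use the following consequences [19, 20].

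- Every definable set is a finite disjoint union of definable *cells*. Each cell is a point or an analytic submanifold analytically diffeomorphic to an open cube.
- A definable subset of a cell that has empty interior in it has smaller dimension.
- Taking the closure of a definable set does not raise its dimension.
- For a definable map on a set of dimension at most $n$, the values with infinite preimage form a definable set of dimension less than $n$.

*Proof of Theorem 1.* A one-symbol rival may be replaced by a one-state model. This leaves finitely many pairs $(d',k')$. It suffices to treat each pair separately, then take the largest $N$ and intersect the sets $\mathcal G$.

The tuples $(\mathcal M,\mathcal M',\alpha,W,\beta)$ with $\mathcal M\in\Theta_{d,k}$ form a semialgebraic set. Partition it into finitely many cells, on each of which the zero pattern of $\pi'$ and of the $T'^{(x)}$ is fixed. On every such cell, each word probability is identically zero or everywhere positive. So each function
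$$\Delta_L=h_\mu(L)-h'_\mu(L)-\langle\alpha|W^{L-1}|\beta\rangle$$
is analytic and definable there.

Now apply a standard descent on dimension. If every $\Delta_L$ vanishes identically on a cell, keep that cell. Otherwise choose one $\Delta_L$ that does not, and replace the cell by a finite cell decomposition of the zero set of $\Delta_L$ in it. By analyticity that zero set has empty interior, so the new cells have smaller dimension. The procedure therefore ends after finitely many replacements.

Let $N\ge1$ bound the lengths that were used. Every tuple with $\Delta_1=\cdots=\Delta_N=0$ lies in one of the finitely many surviving cells. On each surviving cell, $\Delta_L$ vanishes for every $L$.

Project the surviving cells to $\Theta_{d,k}$. Remove from $\Theta_{d,k}$ the closures of those projections that have empty interior, and call the remainder $\mathcal G$. The removed sets have lower dimension, so $\mathcal G$ is open and has full measure.

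Suppose $\mathcal M\in\mathcal G$ and Eq. (1) holds for $L\le N$. Then the tuple lies in a surviving cell whose projection has nonempty interior. Proposition 2, applied to that cell, gives the conclusion. ∎

### E. Counting the Measurements

*Proof of Theorem 2.* Write $\Theta=\Theta_{d,k}$. The $P_w$ are positive rational functions on $\Theta$. We first show that
$$\Phi=\bigl(h_\mu(\ell+1),\ldots,h_\mu(\ell+n)\bigr)$$
has Jacobian rank $n$ almost everywhere.

Choose one $P_w$ from each class with $\ell\le|w|\le\ell+n$. By Lemma 2, these functions are multiplicatively independent. Extend the list by a maximal set of transition-matrix entries that keeps it independent. The field $\mathbb R(\Theta)$ of rational functions is algebraic over the field that the extended list generates, so the list's Jacobian has rank $\dim\Theta$. Ax's theorem then shows that the logarithms of its members are algebraically independent over $\mathbb R(\Theta)$.

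An invertible linear change turns $\Phi$ into the functions $H(\ell+i)-H(\ell)$, for $1\le i\le n$. Since probabilities sum to one,
$$\mathrm dH(L)=-\sum_{[w]:\,|w|=L}\log P_w\;\mathrm dQ_w.$$
Each $n\times n$ minor of their Jacobian is thus a polynomial in the independent logarithms, with coefficients in $\mathbb R(\Theta)$.

By Lemma 1 and the Jacobian criterion, the $\mathrm dQ_w$ of any one length $L\ge2d-1$ span a space of dimension $n$ over $\mathbb R(\Theta)$. So we can choose words $w_i$ of length $\ell+i$ successively, with $\mathrm dQ_{w_1},\ldots,\mathrm dQ_{w_n}$ independent. Substituting $1$ for each $\log P_{w_i}$ and $0$ for the other logarithms makes some minor nonzero. That minor is therefore a nonzero polynomial, and hence a nonzero analytic function. So $\Phi$ has rank $n$ almost everywhere, and preimages of null sets under $\Phi$ are null.

Let $\mathcal D$ be the set of length-$(\ell+n)$ word distributions of all $d$-state HMMs over $\mathcal A$. It is semialgebraic, and by Lemma 1 its dimension is at most $n$. The same entropy estimates give a definable map $\mathcal D\to\mathbb R^n$, and its values with infinite preimage form a null set. Thus, for almost every $\mathcal M$, only finitely many points of $\mathcal D$ have the value $\Phi(\mathcal M)$. Two $d$-state HMMs that agree on all words of length at most $2d-1$ generate the same process [21]. This proves the first assertion.

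For the second, let $\Phi_0$ list the values of $h_\mu$ at fewer than $n$ lengths. Let $\Psi$ list the word probabilities at one length $L\ge2d-1$. Near almost every $\mathcal M$, both maps have constant rank, that of $\Psi$ being $n$ and that of $\Phi_0$ smaller. The level set of $\Phi_0$ through $\mathcal M$ is then locally a manifold whose tangent space is not contained in the kernel of $\mathrm d\Psi$. So $\Psi$ takes uncountably many values on it. ∎
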